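# Reformulations of four types of bilevel programming problems with multimodal max–min lower level programs in finite dimensions and their applications to newsvendor problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the four bilevel models of one-shot decision theory, whose lower level programs are max–min problems built from a likelihood function and a satisfaction function. Zhu and Guo reformulated them for scalar variables and quasi-concave data. We treat continuous data on compact sets of any finite dimension. Each optimistic model is equivalent to one single level problem together with one semi-infinite problem for each nonglobal local maximum value of the likelihood (or of its complement, depending on the model). If the decision set is connected and the lower level value is not constant, each pessimistic model has the optimal value of one min–max problem. Its solutions, when they exist, are those of a robust problem with a fixed uncertainty set. If the decision set is convex and the satisfaction function is continuously differentiable and pseudo-concave in the $n$ decision variables, the min–max value is the value of a single level problem with $n+1$ scenarios. We show that this number is optimal among value-preserving reformulations that use the satisfaction function only near their scenarios. For convex decision sets we also characterize the likelihoods for which the scalar reformulations extend to all smooth satisfaction functions. The results are applied to a newsvendor problem with correlated demands.

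**Keywords** Bilevel programming · Min–max optimization · Semi-infinite programming · Multimodal likelihood · Newsvendor problem · One-shot decision theory

## 1 Introduction

In a bilevel programming problem (BLPP), a leader chooses $x\in X$ and a follower answers with an element of the solution set $S(x)$ of a lower level program. If $U$ is the leader's objective function, the optimistic and pessimistic versions are

$$\max_{x\in X}\ \max_{y\in S(x)}U(x,y)\qquad\text{and}\qquad\max_{x\in X}\ \min_{y\in S(x)}U(x,y).\tag{1.1}$$

A convex lower level program can often be removed by optimality conditions or duality (Dempe 2002). A recent example for pessimistic BLPP is the reformulation of Stein and Zemkoho (2026), which applies Wolfe duality in the follower's variable. Without convexity one usually works with the lower level optimal value function (Outrata 1990; Ye and Zhu 1995; Lin et al. 2014) or with semi-infinite approximations (Wiesemann et al. 2013). The former leaves an implicit function in the constraints, and the latter are not exact in general.

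One-shot decision theory (Guo 2011) leads to BLPPs whose lower level programs are nonconvex and nonsmooth. Let $g(y)\in[0,1]$ be the relative likelihood of a scenario $y\in Y$, and let $f(x,y)\in[0,1]$ be the satisfaction that a decision $x$ gives in that scenario. There are four models.

- Model I:
$$\max_{x\in X}\max_{y\in S_1(x)}f(x,y),\qquad S_1(x):=\operatorname*{argmax}_{y\in Y}\ \min\{g(y),f(x,y)\}.\tag{1.2}$$
- Model II:
$$\max_{x\in X}\max_{y\in S_2(x)}f(x,y),\qquad S_2(x):=\operatorname*{argmax}_{y\in Y}\ \min\{1-g(y),f(x,y)\}.\tag{1.3}$$
- Model III:
$$\max_{x\in X}\min_{y\in S_3(x)}f(x,y),\qquad S_3(x):=\operatorname*{argmax}_{y\in Y}\ \min\{g(y),1-f(x,y)\}.\tag{1.4}$$
- Model IV:
$$\max_{x\in X}\min_{y\in S_4(x)}f(x,y),\qquad S_4(x):=\operatorname*{argmax}_{y\in Y}\ \min\{1-g(y),1-f(x,y)\}.\tag{1.5}$$

Zhu and Guo (2017) gave single level forms of Models I and II and two-scenario min–max forms of Models III and IV. They assumed that $X$ and $Y$ are intervals, that $f(x,\cdot)$ and $g$ are quasi-concave, and that $g$ vanishes at the ends of $Y$. They left finite dimensional spaces as an open problem. Further reformulations, including multi-product models, appear in Zhu (2019) and Zhu and Guo (2020a, b). To our knowledge these also rest on concavity-type assumptions, and we claim no novelty for the reduction to one scenario under such assumptions.

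This paper allows any finite dimensions and requires only continuity in the scenario variable. The results are governed by one countable set $T$. It consists of the nonglobal local maximum values of $g$ in Models I and III, and of $1-g$ in Models II and IV.

- Models I and II reduce exactly to one single level problem and one semi-infinite problem for each $t\in T$ (Theorem 2.1). For Lipschitz $f$ we find the exact worst-case error caused by ignoring $T$ (Theorem 2.2).
- For connected $X$ and a nonconstant lower level value, the optimal values of Models III and IV need no correction for $T$ (Theorem 2.3). For convex $X\subset\mathbb R^n$ and $f$ pseudo-concave in $x$, they are then given by a single level problem with $n+1$ scenarios (Theorem 2.4).
- For convex $X$ with more than one point, the inequality-constrained forms of Zhu and Guo are valid for all smooth $f$ if and only if $T=\emptyset$ (Theorem 2.5). Quasi-concavity of $g$ does not imply this, even in one dimension (Example 2.1).
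- For reformulations in the sense of Definition 2.2, neither the semi-infinite constraints nor the $n+1$ scenarios can be avoided in general (Theorems 2.6 and 2.7).

Several ingredients are known. The lower level value in Model I and its complement in Model III are the optimistic and pessimistic possibilistic utilities (see Dubois and Prade 1995). The countability of local extreme values is classical. Theorem 2.4 adapts the $(n+1)$-point minimax duality of Schmitendorf (1977) and Tanimoto (1981) to scenario sets that depend on the objective value. The lower bounds use a resisting oracle argument in the manner of Nemirovski and Yudin (1983).

Sect. 2 contains the equivalent models and the lower bounds. Sect. 3 treats newsvendor problems, and Sect. 4 concludes.

## 2 Equivalent forms of Models I, II, III and IV

The following assumption is in force throughout.

**Assumption 2.1** The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty and compact. The functions $f:X\times Y\to[0,1]$ and $g:Y\to[0,1]$ are continuous, and $g$ is normalized by $\min g=0$ and $\max g=1$.

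Let $(a,b)$ stand for $(g,f)$, $(1-g,f)$, $(g,1-f)$ and $(1-g,1-f)$ in Models I, II, III and IV, respectively. Write $S(x)$ for the lower level solution set, and put

$$v(x):=\max_{y\in Y}\min\{a(y),b(x,y)\},\qquad F(x):=\max_{y\in S(x)}b(x,y).\tag{2.1}$$

The function $v$ is continuous. Models I and II maximize $F$, and we set $V:=\sup_XF$. Models III and IV minimize $F$, and we set $V:=\inf_XF$, so that their optimal satisfaction level is $1-V$. A function is called smooth if it is the restriction of a $C^\infty$ function. For $t\in[0,1]$ let

$$Y_t:=\{y\in Y\mid a(y)\ge t\},\quad C_t:=\operatorname{cl}\{y\in Y\mid a(y)>t\},\quad\varphi(x,t):=\max_{y\in Y_t}b(x,y).\tag{2.2}$$

Note that $\varphi$ is continuous in $x$ and nonincreasing in $t$.

**Definition 2.1** The *isolation* of $y\in Y$ is $\iota(y):=\operatorname{dist}(y,C_{a(y)})$ if $a(y)<1$, and $\iota(y):=0$ if $a(y)=1$. The set of *secondary levels* is $T:=\{a(y)\mid\iota(y)>0\}$. For $\delta>0$ we write $T_\delta:=\{a(y)\mid\iota(y)\ge\delta\}$.

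The term isolation is borrowed from topography. We have $\iota(y)>0$ exactly when $y$ is a local, not necessarily strict, maximizer of $a$ that is not global. The sets $T$, $Y_t$ and $C_t$ do not depend on $f$ or $x$.

**Lemma 2.1** *For each of the four models and each $x\in X$, the following statements hold.*

1. *$T_\delta$ has at most $(1+2\operatorname{diam}Y/\delta)^m$ elements, and $T$ is countable.*
2. *$F(x)=\varphi(x,v(x))\ge v(x)$.*
3. *$v(x)\le t$ if and only if $b(x,z)\le t$ for all $z\in C_t$.*
4. *If $y\in S(x)$ and $b(x,y)>v(x)$, then $a(y)=v(x)$ and $\iota(y)>0$. In particular, $F(x)=v(x)$ whenever $v(x)\notin T$.*

*Proof* (1) For each $t\in T_\delta$ choose $y_t$ with $a(y_t)=t$ and $\iota(y_t)\ge\delta$. If $s<t$ are both in $T_\delta$, then $y_t\in C_s$, so $\|y_s-y_t\|\ge\delta$. The open balls of radius $\delta/2$ about these points are therefore disjoint. They lie in a ball of radius $\operatorname{diam}Y+\delta/2$, and comparing volumes gives the bound. Finally, $T=\bigcup_{k\ge1}T_{1/k}$.

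(2) The nonempty set $S(x)$ consists of those $y\in Y_{v(x)}$ with $b(x,y)\ge v(x)$. Hence the maximum of $b(x,\cdot)$ over $Y_{v(x)}$ is attained in $S(x)$.

(3) The inequality $v(x)\le t$ means that $b(x,z)\le t$ whenever $a(z)>t$. By continuity this extends to $C_t$.

(4) Since $\min\{a(y),b(x,y)\}=v(x)$, we have $a(y)=v(x)<1$. By (3), $b(x,\cdot)\le v(x)$ on $C_{v(x)}$. So $y$ is not in this closed set. □

If $Y$ and $g$ are semialgebraic, then $T$ is a countable semialgebraic subset of $\mathbb R$ and is therefore finite.

### 2.1 Equivalent models of Models I and II

Here $b=f$. Consider the single level problem

$$\begin{aligned}\max\quad&t\\\text{s.t.}\quad&t\le a(y),\quad t\le f(x,y),\\&x\in X,\ y\in Y,\end{aligned}\tag{2.3}$$

and, for each fixed $t\in T$, the semi-infinite problem

$$\begin{aligned}\max\quad&f(x,y)\\\text{s.t.}\quad&f(x,z)\le t\quad\forall z\in C_t,\\&x\in X,\ y\in Y_t.\end{aligned}\tag{2.4}$$

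An infeasible problem is given the value $-\infty$.

**Theorem 2.1** *With Assumption 2.1, the optimal value $V$ of Model I or II is the largest of the optimal values of (2.3) and of the problems (2.4), $t\in T$. The global optimal solutions $(x,y)$ of the model are exactly the $(x,y)$-components of the global optimal solutions of those problems whose value is $V$.*

*Proof* The graph of $S$ is compact because $v$ is continuous. Hence the model has an optimal solution.

If $(x,y,t)$ is feasible for (2.3), then

$$t\le\min\{a(y),f(x,y)\}\le v(x)\le F(x)\le V.$$

If $t=V$, these are all equalities. Then $y\in S(x)$ and $V\le f(x,y)\le F(x)=V$.

If $(x,y)$ is feasible for (2.4), then $v(x)\le t$ by Lemma 2.1(3). By Lemma 2.1(2),

$$f(x,y)\le\varphi(x,t)\le\varphi(x,v(x))=F(x)\le V.$$

If $f(x,y)=V$, then $f(x,y)\ge v(x)$ and $a(y)\ge t\ge v(x)$, so $y\in S(x)$.

Conversely, let $y\in S(x)$ and $f(x,y)=V$. If $V=v(x)$, then $(x,y,V)$ is feasible for (2.3). Otherwise Lemma 2.1(4) gives $t:=v(x)=a(y)\in T$, and $(x,y)$ is feasible for (2.4) by Lemma 2.1(3). □

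The next theorem measures the effect of the secondary levels. For $L>0$ define

$$\Delta(L):=\sup_{y\in Y}\ \min\{1-a(y),\,L\,\iota(y)\}.\tag{2.5}$$

**Theorem 2.2** *With Assumption 2.1, suppose that $f(x,\cdot)$ is $L$-Lipschitz for every $x\in X$.*

1. *In all four models, $0\le F(x)-v(x)\le\Delta(L)$ on $X$. For every $g$, no smaller upper bound is valid for all such $f$.*
2. *In Models I and II, let $\varepsilon>0$, and solve (2.3) and the problems (2.4) with $t\in T_{\varepsilon/L}$. These are at most $1+(1+2L\operatorname{diam}Y/\varepsilon)^m$ problems, and the best solution found satisfies $F(x)\ge V-\varepsilon$.*

*Proof* Let $y\in S(x)$ with $b(x,y)>t:=v(x)$. By Lemma 2.1(4), $a(y)=t$. Let $z$ be a point of $C_t$ nearest to $y$. Lemma 2.1(3) gives $b(x,z)\le t$, and hence

$$b(x,y)-v(x)\le\min\{1-a(y),\,L\,\iota(y)\}.\tag{2.6}$$

This proves the bound in (1).

For sharpness, let $\iota(y^\circ)>0$, $t:=a(y^\circ)$ and $\delta:=\min\{1-t,L\iota(y^\circ)\}$. Take

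$$b(x,y):=\max\{0,\ t+\delta-L\|y-y^\circ\|\}.$$

This function is $L$-Lipschitz, has values in $[0,1]$, and is at most $t$ on $C_t$. Thus $v\equiv t$ and $F\equiv t+\delta$. Taking the supremum over $y^\circ$ completes the proof of (1).

For (2), let $(x,y)$ solve the model. If $f(x,y)-v(x)\le\varepsilon$, the value of (2.3) is at least $V-\varepsilon$. Otherwise (2.6) gives $t:=v(x)\in T_{\varepsilon/L}$, and the corresponding problem (2.4) has value $V$. By the proof of Theorem 2.1, the objective value of any feasible point of these problems is at most the value of $F$ at its $x$-component. The count follows from Lemma 2.1(1). □

No problem (2.4) is redundant. For the function used above to prove sharpness, (2.3) has value $t$, the problems (2.4) at levels below $t$ are infeasible, and those at levels above $t$ have value at most $t$. Only the level $t$ gives $V=t+\delta$.

### 2.2 Equivalent models of Models III and IV

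Here $b=1-f$. Define

$$t^*:=\min_{x\in X}\ \max_{y\in Y}\ \min\{a(y),b(x,y)\},\tag{2.7}$$

and consider the robust problem with the fixed uncertainty set $Y_{t^*}$:

$$r^*:=\min_{x\in X}\ \max_{y\in Y_{t^*}}\ b(x,y).\tag{2.8}$$

**Theorem 2.3** *With Assumption 2.1, suppose that $X$ is connected. Then $r^*\ge t^*$, and the following statements hold for Models III and IV.*

1. *If $v$ is not constant, then $V=t^*$. The model has an optimal solution if and only if $r^*=t^*$.*
2. *If $v$ is constant, the model coincides with (2.8).*
3. *Whenever the model has an optimal solution, its global optimal solutions are exactly those of (2.8).*
4. *If $t^*\notin T$, then $V=t^*=r^*$, and the global optimal solutions of the model are exactly those of (2.7).*

*Proof* By Lemma 2.1(2), every $x\in X$ satisfies

$$t^*\le v(x)\le F(x)=\varphi(x,v(x))\le\varphi(x,t^*).\tag{2.9}$$

Hence $r^*\ge t^*$. If $F(x)=t^*$, then $v(x)=t^*$ and so $\varphi(x,t^*)=t^*$. The converse is immediate from (2.9). Therefore

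$$X^\circ:=\{x\in X\mid F(x)=t^*\}=\{x\in X\mid\varphi(x,t^*)=t^*\}.\tag{2.10}$$

Suppose that $v$ is not constant. Then $v(X)$ is a nondegenerate interval with left end $t^*$. Since $T$ is countable, there are points $x^k\in X$ with $v(x^k)\notin T$ and $v(x^k)\to t^*$. Lemma 2.1(4) gives $F(x^k)=v(x^k)$, so $V=t^*$. The solution set of the model is thus $X^\circ$. By (2.10), this set is empty if $r^*>t^*$, and it is the solution set of (2.8) if $r^*=t^*$. This proves (1), and (3) in this case.

If $v$ is constant, then $F=\varphi(\cdot,t^*)$, which gives (2) and the remaining case of (3).

If $t^*\notin T$, then $F=t^*$ at the minimizers of $v$, and $F\ge v>t^*$ elsewhere. Together with (2.10) this proves (4). □

We next remove the inner maximization. This requires an assumption in $x$, but none on the shape of $g$ or of $f(x,\cdot)$.

**Assumption 2.2** The set $X$ is convex. There is an open set $O\supset X$ such that $f$ is defined on $O\times Y$, and $\nabla_xf$ exists and is continuous there. Moreover, $f$ is pseudo-concave in $x$: for $x,x'\in X$ and $y\in Y$,

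$$f(x',y)>f(x,y)\quad\Longrightarrow\quad\nabla_xf(x,y)^\top(x'-x)>0.$$

We call $f$ strictly pseudo-concave in $x$ if the same conclusion holds whenever $x'\ne x$ and $f(x',y)\ge f(x,y)$. Let $N_X(x):=\{p\mid p^\top(x'-x)\le0\ \forall x'\in X\}$, and consider

$$\begin{aligned}\max\quad&t\\\text{s.t.}\quad&t\le a(y_i),\quad t\le1-f(x,y_i),\quad y_i\in Y,\quad i=0,\dots,n,\\&\sum_{i=0}^n\lambda_i\nabla_xf(x,y_i)\in N_X(x),\\&\sum_{i=0}^n\lambda_i=1,\quad\lambda\ge0,\quad x\in X.\end{aligned}\tag{2.11}$$

If $X=\{x\mid Ax\le c\}$, the inclusion says that the sum equals $A^\top\mu$ for some $\mu\ge0$ with $\mu^\top(Ax-c)=0$.

**Theorem 2.4** *With Assumptions 2.1 and 2.2, the following statements hold for Models III and IV.*

1. *Problem (2.11) attains its optimal value, which is $t^*$. This value equals $V$ if $v$ is not constant or $t^*\notin T$.*
2. *Every global optimal solution of the model is the $x$-component of a global optimal solution of (2.11).*
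3. *Let $f$ be strictly pseudo-concave in $x$. Suppose that $t^*\notin T$, or that $v$ is not constant and the model has an optimal solution. Then the model has exactly one optimal solution, and it is the $x$-component of every global optimal solution of (2.11).*

*Proof* Let $x^*$ minimize $v$, and suppose that a feasible point of (2.11) has $t>t^*$. Then $y_i\in C_{t^*}$, so Lemma 2.1(3) gives

$$b(x^*,y_i)\le t^*<b(x,y_i),\qquad i=0,\dots,n.$$

By pseudo-concavity, $\nabla_xf(x,y_i)^\top(x^*-x)>0$ for all $i$. This contradicts the inclusion in (2.11). So the value of (2.11) is at most $t^*$.

Now let $\hat x$ be any solution of (2.8), and put

$$M:=\{y\in Y_{t^*}\mid b(\hat x,y)=r^*\},\qquad K:=\operatorname{conv}\{\nabla_xf(\hat x,y)\mid y\in M\}.$$

Both sets are nonempty and compact. By the theorem of Danskin (1967), the directional derivative of $\varphi(\cdot,t^*)$ at $\hat x$ in a direction $d$ is $\max_{y\in M}\nabla_xb(\hat x,y)^\top d$. It is nonnegative for $d=x'-\hat x$ with $x'\in X$. Hence

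$$\max_{x'\in X}\ \min_{p\in K}\ p^\top(x'-\hat x)\le0.$$

The function is bilinear in $p$ and $x'-\hat x$, and both sets are convex and compact. So the maximum and the minimum can be exchanged (Sion 1958), which yields a point $p\in K\cap N_X(\hat x)$. By Carathéodory's theorem, $p$ is a convex combination of $\nabla_xf(\hat x,y_i)$ for some $y_0,\dots,y_n\in M$.

These points satisfy $a(y_i)\ge t^*$ and $b(\hat x,y_i)=r^*\ge t^*$. We have thus found a feasible point of (2.11) with $x=\hat x$ and $t=t^*$. Statements (1) and (2) now follow from Theorem 2.3.

Under the hypotheses of (3), Theorem 2.3 shows that the solution set of the model is $X^\circ$ and that it is nonempty. Take $x^*\in X^\circ$ and any optimal solution of (2.11). Since $y_i\in Y_{t^*}$, (2.10) gives $b(x^*,y_i)\le t^*\le b(x,y_i)$ for all $i$. If $x\ne x^*$, strict pseudo-concavity gives $\nabla_xf(x,y_i)^\top(x^*-x)>0$ for all $i$, again a contradiction. □

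### 2.3 Validity of the scalar forms

Define

$$u(x):=\max\{b(x,y)\mid y\in Y,\ b(x,y)\le a(y)\}.\tag{2.12}$$

The constraint set is nonempty because $\max a=1$, and clearly $u\le v$. Zhu and Guo (2017) replace $F$ by $u$ in Models I, II and IV (their Theorems 2.1, 2.3 and 2.6). In Model III (their Theorem 2.4) they use (2.12) with an equality constraint.

**Theorem 2.5** *Fix one of the four models, and let $X$, $Y$ and $g$ satisfy Assumption 2.1, with $X$ convex and not a single point. The following statements are equivalent.*

1. *$T=\emptyset$.*
2. *$F=v=u$ on $X$ for every continuous $f$.*
3. *For every smooth $f$, the model and the problem obtained by replacing $F$ with $u$ have a common global optimal solution $x$.*

*For Models III and IV, they are also equivalent to:*

4. *The model has an optimal solution for every smooth $f$.*

*Proof* If $v(x)\notin T$, Lemma 2.1(4) shows that every $y\in S(x)$ satisfies $b(x,y)=v(x)\le a(y)$. Hence $F(x)=v(x)=u(x)$, and (1) implies (2). Since $v$ is continuous, (2) implies (3) and (4).

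Now let $\iota(y^\circ)>0$, and put $t:=a(y^\circ)$ and $\delta:=(1-t)/2$. Choose a smooth $\beta:\mathbb R^m\to[0,1]$ with $\beta(y^\circ)=1$ and $\beta=0$ on $C_t$. Choose an affine function $\ell$ with $\ell(X)=[0,1]$. Set

$$s(x):=t+\tfrac{\delta}{2}\ell(x),\qquad b(x,y):=s(x)+\delta\beta(y)\in[0,1].$$

Since $b(x,\cdot)=s(x)$ on $C_t\supset C_{s(x)}$, we have $v(x)\le s(x)$. A point with $a=1$ shows that $u(x)\ge s(x)$. Thus $u=v=s$.

If $\ell(x)>0$, then $Y_{s(x)}\subset C_t$ and $F(x)=s(x)\le t+\delta/2$. If $\ell(x)=0$, then $F(x)=\varphi(x,t)=t+\delta$. So $F$ is maximal exactly where $\ell=0$, whereas $u$ is maximal exactly where $\ell=1$. Moreover, the infimum $t$ of $F$ is not attained. Hence (3) fails for all four models, and (4) fails for Models III and IV. □

The implication from (1) to (2) does not use the convexity of $X$.

The equality form of Model III also extends. Suppose that $T=\emptyset$, that $Y$ is convex with nonempty interior, that $g=0$ on its boundary, and that $f(x,\cdot)$ is quasi-concave. Take $y\in S(x)$ and a chord of $Y$ through $y$. Since $b(x,\cdot)$ is quasi-convex, it is at least $b(x,y)=v(x)$ on one of the two parts into which $y$ divides the chord. On that part $a-b$ passes from a nonnegative to a nonpositive value. So the maximum in (2.12) is attained at a point with $a=b$.

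For such $Y$, a *strictly* quasi-concave $g$ that vanishes on the boundary gives $T=\emptyset$ in all four models. Indeed, its local maximizers are global, and no interior point is a local minimizer. This covers the newsvendor application of Zhu and Guo. The next example satisfies their Assumption 2.1 and shows that their Theorems 2.1 and 2.4 need an additional hypothesis such as strictness.

**Example 2.1** Let $Y=[-3,3]$, and let $g$ be even and continuously differentiable with $g(0)=1$ and $g(3)=0$. Let $g$ be strictly decreasing on $[0,1]$ and on $[2,3]$, and equal to $1/2$ on $[1,2]$. For $a=g$ we have $T=\{1/2\}$, $C_{1/2}=[-1,1]$ and $Y_{1/2}=[-2,2]$. Take

$$b(x,y):=\frac{y+3}{8}+\frac{c(x)}{16},\qquad0\le c(x)\le1.$$

If $c(x)=0$, Lemma 2.1 gives $v(x)=1/2$ and $F(x)=5/8$. If $c(x)>0$, it gives

$$\tfrac12<u(x)=v(x)=F(x)\le\tfrac12+\tfrac{c(x)}{16}\le\tfrac9{16}.$$

- In Model I take $X=[0,1]$ and $c(x)=1-x^2$. The only optimal solution is $x=1$, but $u(1)\le1/2<u(0)$.
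- In Model III take $X=[0,1]$ and $c(x)=x^2$. There is no optimal solution. The equality form selects $x=0$, which is the worst decision. With $X=\{0,1\}$ we get $V>t^*$, so connectedness cannot be dropped from Theorem 2.3.
- In Model I take $c(x)=1-\|x\|^2/n$ and $X=\{x\in[-1,1]^n\mid k^\top x=0\}$, where $k$ is a vector of positive integers. Then $V=5/8$ if $X$ contains a vector with entries $\pm1$, and $V\le9/16$ otherwise. Deciding between these cases is the NP-complete Partition problem (Garey and Johnson 1979). So one secondary level makes Model I NP-hard, even for $m=1$ and a concave quadratic $f$.

### 2.4 Lower bounds on the number of scenarios

Fix a model, the data $X$, $Y$, $g$, and a class $\mathcal F$ of satisfaction functions. We write $V(f)$ to show the dependence of $V$ on $f$.

**Definition 2.2** An *$N$-scenario reformulation* assigns to each $f\in\mathcal F$ a function

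$$\Phi_f:X\times Y^N\times\Xi\to[-\infty,\infty],$$

where $\Xi$ is an arbitrary set of auxiliary variables. We require that $\Phi_f$ and $\Phi_{f'}$ agree at $(x,y_1,\dots,y_N,\xi)$ whenever $f=f'$ on $X\times W$ for some neighborhood $W$ of $\{y_1,\dots,y_N\}$ in $Y$. The reformulation is *exact of maximization type* if $\sup\Phi_f=V(f)$ for all $f\in\mathcal F$. It is *exact of minimization type* if $\inf\Phi_f=V(f)$ for all $f\in\mathcal F$.

Constraints are encoded by infinite values. A reformulation may use $g$ in any way, as well as all derivatives of $f$ at its scenarios. Problems (2.3) and (2.11) are of maximization type, with $N=1$ and $N=n+1$. Up to an additive constant, the discrete min–max problems of Zhu and Guo are of minimization type with $N=2$.

**Lemma 2.2** *Let $f,f_0,\dots,f_N\in\mathcal F$, and let $B_0,\dots,B_N$ be pairwise disjoint closed balls in $\mathbb R^m$ such that $f_j=f$ outside $X\times B_j$. If $V(f_j)<V(f)$ for all $j$, no $N$-scenario reformulation is exact of maximization type. If $V(f_j)>V(f)$ for all $j$, none is exact of minimization type.*

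*Proof* Any $N$ scenarios miss some $B_j$. So at every point, $\Phi_f$ agrees with some $\Phi_{f_j}$. In the first case exactness would give $V(f)=\sup\Phi_f\le\max_jV(f_j)<V(f)$. The second case is symmetric. □

**Theorem 2.6** *With Assumption 2.1, let $Y$ be convex with nonempty interior, and let $\mathcal F$ consist of all smooth functions $X\times Y\to[0,1]$. Model I or II has an exact $N$-scenario reformulation, for some $N$ and of either type, if and only if $T=\emptyset$.*

*Proof* If $T=\emptyset$, problem (2.3) is exact by Theorem 2.1.

Otherwise take $y^\circ$, $t$, $\delta$ and $\beta$ as in the proof of Theorem 2.5, and let $f:=t+\delta\beta$. Then $V(f)=t+\delta$. The set $G:=\{y\in Y\mid a(y)>t+3\delta/2\}$ is nonempty and relatively open, hence infinite. Choose $z_0,\dots,z_N\in G$ and disjoint closed balls $B_j$ centered at $z_j$ with $B_j\cap Y\subset G$. Choose smooth functions $\beta_j:\mathbb R^m\to[0,1]$ that vanish outside $B_j$ and satisfy $\beta_j(z_j)=1$.

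Let $0<\theta\le3\delta/2$. Since $\beta=0$ on $G$, the function $f+\theta\beta_j$ belongs to $\mathcal F$. It is at most $t+\theta$ on $C_t$, with equality at $z_j$. Since $z_j\in Y_{t+\theta}\subset C_t$, Lemma 2.1 gives $v\equiv F\equiv t+\theta$ for this function. Now apply Lemma 2.2, once with $\theta=\delta/2$ and once with $\theta=3\delta/2$. □

For the pessimistic models, lower bounds hold even for strongly concave data.

**Theorem 2.7** *Let $n\ge1$ and $m\ge2$, let $X$ and $Y$ be the closed unit balls, and let $g(y)=1-\|y\|^2$. Let $\mathcal F$ consist of all smooth, strongly concave functions $X\times Y\to[0,1]$. For Models III and IV:*

1. *No $N$-scenario reformulation is exact of minimization type, for any $N$.*
2. *An exact $N$-scenario reformulation of maximization type exists if and only if $N\ge n+1$.*

*Proof* In both models $T=\emptyset$, so $F=v$ and $V=\min v$. We describe each $f$ through $b=1-f$. Put

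$$\bar b(x,y):=\tfrac14\big(1+\|x\|^2+\|y\|^2\big).$$

In Model III let $\tau:=2/5$ and $\Sigma:=\{y\mid\|y\|^2=3/5\}$. In Model IV let $\tau:=1/2$ and $\Sigma:=\{y\mid\|y\|=1\}$. In both cases

$$\Sigma\subset C_\tau,\qquad\bar b\ge\tau\ \text{ on }X\times\Sigma,\qquad\bar b(0,\cdot)\le\tau\ \text{ on }Y_\tau.\tag{2.13}$$

Hence $V=\tau$ for $\bar b$.

Since $m\ge2$, the sphere $\Sigma$ contains any required number of distinct points $z_j$. Let $\beta_j:\mathbb R^m\to[0,1]$ be translates of one smooth radial function, with $\beta_j(z_j)=1$ and supports in disjoint closed balls $B_j$ centered at $z_j$. For small $\varepsilon>0$, all the functions $b$ used below are strongly convex and have values in $[0,1]$.

(1) Use $N+1$ points and put $b_j:=\bar b+\varepsilon\beta_j$. By (2.13), $z_j\in C_\tau$ and $b_j(x,z_j)>\tau$ for every $x$. Lemma 2.1(3) gives $v>\tau$ on $X$, so $V>\tau$ for $b_j$. Lemma 2.2 now applies.

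(2) For $N\ge n+1$, Theorem 2.4 provides an exact reformulation. Let $N\le n$, and use $n+1$ points $z_0,\dots,z_n$. Let $d_0,\dots,d_n\in\mathbb R^n$ be the vertices of a regular simplex, so that $\|d_i\|=1$, $\sum_id_i=0$ and $d_i^\top d_j=-1/n$ for $i\ne j$. Define

$$\tilde b(x,y):=\bar b(x,y)+\varepsilon\sum_{i=0}^n\beta_i(y)\,(1+d_i^\top x).$$

Let $\sigma$ be the value $v(0)$ for $\tilde b$. As in (1), $\sigma>\tau$.

We first show that $V=\sigma$ for $\tilde b$. Take $y\in S(0)$. Since $\min\{a,\bar b(0,\cdot)\}\le\tau$ on $Y$, the point $y$ lies in some $B_i$. Given $x\in X$, choose $j$ with $d_j^\top x\ge0$, and an orthogonal map $R$ with $Rz_i=z_j$. Then $a(Ry)=a(y)$ and $\beta_j(Ry)=\beta_i(y)$. It follows that $\tilde b(x,Ry)\ge\tilde b(0,y)$, and so $v(x)\ge\sigma$.

Now let $\tilde b_j$ be obtained from $\tilde b$ by deleting the term with $i=j$. On $Y_\sigma$ we have $\tilde b(0,\cdot)\le\sigma$, because $F(0)=v(0)$ for $\tilde b$. We also have $\bar b(0,\cdot)\le\tau$ there, by (2.13). For $0<\eta\le1$ and $y\in Y_\sigma$, this gives

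$$\begin{aligned}\tilde b_j(\eta d_j,y)&=\frac{\eta^2}{4}+\bar b(0,y)+\Big(1-\frac\eta n\Big)\varepsilon\sum_{i\ne j}\beta_i(y)\\&\le\frac{\eta^2}{4}+\frac\eta n\,\bar b(0,y)+\Big(1-\frac\eta n\Big)\tilde b(0,y)\\&\le\sigma+\frac{\eta^2}{4}-\frac\eta n(\sigma-\tau).\end{aligned}$$

The last expression is less than $\sigma$ for small $\eta$. Then no $y$ satisfies both $a(y)\ge\sigma$ and $\tilde b_j(\eta d_j,y)\ge\sigma$. Hence $V<\sigma$ for each $\tilde b_j$, and Lemma 2.2 completes the proof. □

Thus, for this class, a minimization over finitely many scenarios cannot be exact once $m\ge2$. Both the reversal to a maximization in (2.11) and its number of scenarios are forced.

## 3 Applications to multi-product newsvendor problems

A retailer orders $n$ products. The order vector $x$ lies in a compact convex set $X$, and the demand vector $y$ lies in a compact set $Y\subset\mathbb R^n$. Let $\rho$ be a continuous, nonconstant density on $Y$, and put $g:=(\rho-\min\rho)/(\max\rho-\min\rho)$. Let $\alpha_j>0$ and $\gamma_j>0$ be the unit regrets for excess and shortage of product $j$. Adding the squared regrets of Zhu and Guo (2017) over the products gives

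$$f(x,y):=1-\frac1H\sum_{j=1}^n\Big(\alpha_j^2(x_j-y_j)_+^2+\gamma_j^2(y_j-x_j)_+^2\Big),\tag{3.1}$$

where $H$ is the maximum of the sum over $X\times Y$. Models I, II, III and IV describe the active, daring, passive and apprehensive retailer, respectively.

Theorem 2.1 gives all optimal active and daring orders. The function (3.1) is continuously differentiable and strictly concave in $x$, so Theorem 2.4 applies to the other two retailers, whatever the number of modes of $\rho$. If $v$ is not constant, their optimal satisfaction level is one minus the value of (2.11). Their optimal order, when it exists, is then the $x$-component of any global solution of (2.11).

In several dimensions, secondary levels arise even for normal demands. Suppose that a store buys jackets and trousers in sets but sells them separately. Each demand lies in $[200,800]$, and we write it as $500+300y_j$. Thus

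$$Y=[-1,1]^2,\qquad X=\{(s,s)\mid-1\le s\le1\}.$$

The demands are jointly normal, truncated to $Y$, with density proportional to $4^{-Q(y)}$, where

$$Q(y):=\tfrac14\big(3y_1^2-2y_1y_2+3y_2^2\big).$$

Before truncation the means are $500$, the standard deviations are about $221$, and the correlation is $1/3$. With equal unit regrets, the daring retailer has

$$f(x,y)=1-\tfrac18\|x-y\|^2,\qquad a(y)=1-g(y)=\tfrac{16}{15}\big(1-4^{-Q(y)}\big).\tag{3.2}$$

Since $Q$ is strictly convex, only vertices of $Y$ can be local maximizers of $a$. At $\pm(1,-1)$ we have $a=1$. The vertices $\pm(1,1)$ are local maximizers because $\nabla Q(1,1)=(1,1)$, and there $Q=1$ and $a=4/5$. Hence $T=\{4/5\}$.

We claim that $x=y=(1,1)$ is feasible for (2.4) with $t=4/5$. Write $z=(p+q,p-q)$. Then $z\in Y$ means $|p|+|q|\le1$, and $a(z)>4/5$ means $p^2+2q^2>1$. Together these give $(3|p|-1)(|p|-1)>0$, so $|p|<1/3$. Therefore

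$$\|x-z\|^2=2(1-p)^2+2q^2>p^2-4p+3>\tfrac{16}{9}.$$

Thus $f(x,\cdot)\le7/9<4/5$ on $C_{4/5}$, which proves the claim.

By Theorem 2.1 and symmetry, $V=1$ and the orders $s=\pm1$ are optimal. There are no others. Indeed, $F(x)=1$ requires $x\in S(x)$, and since $a(x)<1$, Lemma 2.1(4) then forces $\iota(x)>0$. So the daring retailer orders either $200$ or $800$ sets.

The direct extension of the scalar form excludes both orders. At $s=\pm1$ we have $u\le v\le4/5$. At $s=1/4$, the scenario $y=(1,-1/2)$ has

$$f=\tfrac{55}{64}<0.86<\tfrac{16}{15}\big(1-4^{-19/16}\big)=a(y),$$

so $u\ge55/64>4/5$ there. Hence no maximizer of $u$ solves Model II, although $f$ is concave and $g$ is strictly quasi-concave.

## 4 Conclusions

We have reformulated the four bilevel models of one-shot decision theory in arbitrary finite dimensions, without shape assumptions in the scenario variable. The optimistic models need one semi-infinite problem for each secondary level. For a connected decision set and a nonconstant lower level value, the secondary levels do not affect the optimal values of the pessimistic models, although they can destroy the existence of solutions. Under convexity of $X$ and pseudo-concavity in $x$, these values are obtained from a single level problem with $n+1$ scenarios.

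The equivalences concern global solutions, and the resulting problems are nonconvex in general. The lower bounds apply to value-preserving reformulations in the sense of Definition 2.2. They do not exclude smaller formulations for special families of satisfaction functions. Algorithms for (2.4) and (2.11), and likelihood functions that depend on the decision, are left for further study.
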